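# Simplifying and Sharpening the Analysis of ProxConnect

Claude

*Autonomous unpublished manuscript*

## Abstract

ProxConnect (PC) trains quantized neural networks and contains BinaryConnect as a special case. Its theory rests on an inequality of Dockhorn et al. (2021) that allows nonconvex losses, nonconvex regularizers and stochastic gradients. We revisit this theory in three ways: (a) we prove the inequality in full generality, and with equality, by evaluating a constant function at two points and summing; (b) we show that two convex bounds originally deduced from it are false as stated, and we correct them without losing their convergence conclusion; (c) we derive the companion theorem on generalized conditional gradient from one application of the descent lemma.

## 1 Introduction

Storing the weights of a neural network in a few bits saves memory and arithmetic, but it makes training a discrete problem. BinaryConnect (BC) [1] handles this by keeping continuous weights and updating them with gradients taken at their quantized counterparts. Bai et al. [2] recognized this update as dual averaging [3, 4]. Dockhorn et al. [5] then allowed the quantizer to be any proximal map of growing strength, which gives ProxConnect. Lu et al. [6] extended the framework to backward quantizers, and Jin et al. [7] arrived at an equivalent algorithm from convex regularization.

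The main theorem on PC is [5, Theorem 5.1]. Its published proof passes through a lemma about an auxiliary family of divergences and then through a more general theorem. The shortest earlier route that we know translates the regret equality for follow-the-regularized-leader [8, 9]. Our aim is a proof that needs neither an auxiliary family nor a translation. The contributions are as follows:

- In Section 3, we prove the main theorem directly from the definitions. The proof uses no lemma, conjugate or optimality condition, and it never expands the terms that depend only on the iterates. It also gives the general version [5, Theorem A.3].
- In Section 4.1, we give a one-dimensional counterexample to the last two bounds of [5, Corollary 5.2]. We replace them with a tight bound, and recover convergence for every closed convex regularizer.
- In Section 4.2, we give a short proof of the conditional gradient bound [5, Theorem 4.1], the other theorem that relied on the auxiliary lemma.

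## 2 Background

The objective is $f=\ell+\mathsf r$, where $\ell$ is a loss and $\mathsf r:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is a proper closed regularizer. Neither is assumed convex unless we say so. All norms are Euclidean. The proximal map is

$$\mathsf P^{\mu}_{\mathsf r}(\mathbf w^*)=\operatorname*{argmin}_{\mathbf w}\ \tfrac1{2\mu}\|\mathbf w-\mathbf w^*\|^2+\mathsf r(\mathbf w).$$

**ProxConnect (PC).** Given $\mathbf w_1^*$ and step sizes $\eta_t>0$, the algorithm of [5] is

$$\mathbf w_t\in\mathsf P_{\mathsf r}^{1/\pi_{t-1}}(\mathbf w_t^*),\qquad \mathbf w_{t+1}^*=\mathbf w_t^*-\eta_t\mathbf g_t,\qquad \tfrac1{\pi_t}=\tfrac1{\pi_{t-1}}+\eta_t, \tag{1}$$

where $\pi_0=1$ and $\mathbf g_t=\widetilde\nabla\ell(\mathbf w_t)$ is a sample (sub)gradient. Any element of the proximal set may be selected, and every such element lies in $\operatorname{dom}\mathsf r$. When $\mathsf r$ is the indicator function of the quantization set, (1) is BC. Progress is measured by the Bregman divergences

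$$\Delta_\tau(\mathbf w):=\mathsf r_\tau(\mathbf w)-\mathsf r_\tau(\mathbf w_{\tau+1})-\langle\mathbf w-\mathbf w_{\tau+1},\mathbf w_{\tau+1}^*\rangle,\qquad \mathsf r_\tau:=\tfrac1{\pi_\tau}\mathsf r+\tfrac12\|\cdot\|^2. \tag{2}$$

We recall three earlier analyses for comparison. None of them is used in our proofs.

**The original proof.** Dockhorn et al. [5, Lemma A.1] introduce a second family $\delta_\tau$ that lacks the quadratic term. They obtain an identity for it by inserting $\mathbf w_{\tau+1}$ into the inner products and regrouping. They then convert $\delta_\tau$ into $\Delta_\tau$, collect the resulting squared norms [5, Theorem A.3], and specialize.

**Follow-the-Regularized-Leader (FTRL).** Suppose that $F_{\tau+1}=F_\tau+l_\tau$ and that $\mathbf w_\tau$ minimizes $F_\tau$. Telescoping gives

$$\begin{aligned}\sum_{\tau=s}^t[l_\tau(\mathbf w_\tau)-l_\tau(\mathbf w)]={}&[F_s(\mathbf w)-F_s(\mathbf w_s)]-[F_{t+1}(\mathbf w)-F_{t+1}(\mathbf w_{t+1})]\\&+\sum_{\tau=s}^t[F_\tau(\mathbf w_\tau)-F_{\tau+1}(\mathbf w_{\tau+1})+l_\tau(\mathbf w_\tau)].\end{aligned}\tag{3}$$

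This is the regret equality of Orabona [9, Section 7.1] with a fixed regularizer, and it is closely related to McMahan's Strong FTRL Lemma [8, Lemma 5]. It needs no convexity. To apply it to PC, one constructs $F_\tau$, checks its increments, and identifies each of the three brackets with a divergence.

**Mirror descent.** Bach [10] treats the strongly convex case by expanding the difference of two consecutive Bregman divergences. The generating function is fixed in that calculation, whereas in (2) it changes at every step.

## 3 Why Does the ProxConnect Bound Hold?

The following is [5, Theorem 5.1], with equality in place of "$\le$".

**Theorem 3.1.** *For any $\mathbf w\in\operatorname{dom}\mathsf r$ and $1\le s\le t$, the iterates (1) satisfy*

$$\sum_{\tau=s}^t\eta_\tau\big[\langle\mathbf w_\tau-\mathbf w,\mathbf g_\tau\rangle+\mathsf r(\mathbf w_\tau)-\mathsf r(\mathbf w)\big]=\Delta_{s-1}(\mathbf w)-\Delta_t(\mathbf w)+\sum_{\tau=s}^t\Delta_\tau(\mathbf w_\tau). \tag{4}$$

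*Proof.* Write $h_\tau=\langle\cdot,\mathbf g_\tau\rangle+\mathsf r$. Up to an additive constant, $\Delta_\tau$ is $\frac1{\pi_\tau}\mathsf r+\frac12\|\cdot\|^2-\langle\cdot,\mathbf w^*_{\tau+1}\rangle$, so by (1) the function $\Delta_\tau-\Delta_{\tau-1}-\eta_\tau h_\tau$ is constant on $\operatorname{dom}\mathsf r$. Equate its values at $\mathbf w$ and at $\mathbf w_\tau$, where $\Delta_{\tau-1}$ vanishes:

$$\eta_\tau[h_\tau(\mathbf w_\tau)-h_\tau(\mathbf w)]=\Delta_{\tau-1}(\mathbf w)-\Delta_\tau(\mathbf w)+\Delta_\tau(\mathbf w_\tau). \tag{5}$$

Sum over $\tau=s,\dots,t$. ∎

(The remaining proofs are collected in Appendix A.)

**Scope.** The identity holds for every realization of the gradients and every proximal selection. Requiring $\mathbf w\in\operatorname{dom}\mathsf r$ loses nothing, since otherwise the left side is $-\infty$ and the right side is undefined. The proof also covers $s=0$ under the convention $1/\pi_{-1}=1-\eta_0$ of [5]. If the quadratic term in (2) has a time-varying weight, its increment is simply added to $\eta_\tau h_\tau$; see Theorem A.1.

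**What has been removed.** The original calculation is spent tracking terms such as $\mathsf r_\tau(\mathbf w_{\tau+1})$ and $\langle\mathbf w_{\tau+1},\mathbf w^*_{\tau+1}\rangle$. These terms do not depend on $\mathbf w$, and the single relation $\Delta_{\tau-1}(\mathbf w_\tau)=0$ accounts for all of them.

The idea that each step adds one loss to a running objective belongs to dual averaging and FTRL [3, 4, 8, 9], and (4) is an instance of (3). We therefore claim a shorter proof and no new regret principle. The FTRL route checks the increments of $F_\tau$, establishes (3), and converts three brackets. Checking the increments on $\Delta_\tau$ itself, modulo constants, removes $F_\tau$, the intermediate statement (3) and all three conversions. This saving is smaller than the saving over [5], because (3) is itself elementary. What remains is one comparison of coefficients and one telescoping sum.

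**The role of the quantizer.** The proof uses only that $\mathsf r(\mathbf w_\tau)$ is finite. The proximal step matters when the right side of (4) is estimated. Up to a positive factor and an additive constant, $\Delta_\tau$ is the objective that defines $\mathbf w_{\tau+1}$. It therefore has minimum value $0$ at that point, and it is $1$-strongly convex when $\mathsf r$ is convex. Hence

$$\Delta_\tau\ge0\quad\text{always},\qquad \Delta_\tau(\mathbf w)\ge\tfrac12\|\mathbf w-\mathbf w_{\tau+1}\|^2\quad\text{for convex }\mathsf r. \tag{6}$$

## 4 Revisiting the Convex Case

We now turn to the other convergence results of [5], beginning with the consequences of Theorem 3.1.

### 4.1 The Regularizer Enters the Error Term

Let $\ell$ be convex, and let the conditional mean of $\mathbf g_\tau$ given the past be a subgradient of $\ell$ at $\mathbf w_\tau$. We take $\mathbf w_1^*$ and $\mathbf w\in\operatorname{dom}f$ to be deterministic, and assume that the expectations below are finite. Put

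$$H=\sum_{\tau=s}^t\eta_\tau,\qquad \bar{\mathbf w}=\frac1H\sum_{\tau=s}^t\eta_\tau\mathbf w_\tau,\qquad R=\frac1H\sum_{\tau=s}^t\eta_\tau\,\mathbf E[f(\mathbf w_\tau)-f(\mathbf w)].$$

Then $R$ is an upper bound on the best-iterate gap $\min_{s\le\tau\le t}\mathbf E[f(\mathbf w_\tau)-f(\mathbf w)]$. For convex $\mathsf r$, Jensen's inequality shows that $R$ also bounds the averaged gap $\mathbf E[f(\bar{\mathbf w})-f(\mathbf w)]$.

**Corollary 4.1.** *For convex $\ell$,*

$$R\le\frac1H\,\mathbf E\Big[\Delta_{s-1}(\mathbf w)-\Delta_t(\mathbf w)+\sum_{\tau=s}^t\Delta_\tau(\mathbf w_\tau)\Big]. \tag{7}$$

*If $\mathsf r$ is convex too, then for any measurable choice of $\mathbf v_\tau\in\partial\mathsf r(\mathbf w_\tau)$,*

$$R\le\frac1H\,\mathbf E\Big[\Delta_{s-1}(\mathbf w)+\sum_{\tau=s}^t\frac{\eta_\tau^2}2\|\mathbf g_\tau+\mathbf v_\tau\|^2\Big]. \tag{8}$$

Inequality (7) gives the first bound of [5, Corollary 5.2]. The other two bounds there assert that the best-iterate and averaged gaps are at most the right side of (8) *with $\mathbf v_\tau$ omitted*. This follows from (8) when $\mathsf r$ is the indicator of a closed convex set, since we may then take $\mathbf v_\tau=0$. For general convex $\mathsf r$ it is false.

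**Example 4.2.** Take $d=1$, $\ell=0$, $\mathsf r=|\cdot|$, and compare with the minimizer $w=0$. Fix any positive step sizes and any $s\le t$, and start from $w_1^*=1/\pi_t$. The continuous weight never moves, and soft thresholding gives

$$w_\tau=\tfrac1{\pi_t}-\tfrac1{\pi_{\tau-1}}=\sum_{j=\tau}^t\eta_j\quad(\tau\le t),\qquad \Delta_{s-1}(0)=-\tfrac H{\pi_{s-1}}-\tfrac{H^2}2+\tfrac H{\pi_t}=\tfrac{H^2}2.$$

The bound asserted in [5] is thus $H/2$. However,

$$f(\bar w)-f(0)=R=\frac1H\sum_{s\le\tau\le j\le t}\eta_\tau\eta_j=\frac H2+\frac1{2H}\sum_{\tau=s}^t\eta_\tau^2.$$

So the averaged bound fails for every step size schedule, and the best-iterate bound fails for $s=t$. For instance, $s=t=1$ and $\eta_1=1$ turn both into $1\le\frac12$. On the other hand $v_\tau=1$ here, so (8) holds with equality.

The error in [5] lies in the use of Bregman duality to bound $\Delta_\tau(\mathbf w_\tau)$. That step requires $\mathbf w_\tau^*\in\partial\mathsf r_\tau(\mathbf w_\tau)$, whereas (1) provides $\mathbf w_\tau^*\in\partial\mathsf r_{\tau-1}(\mathbf w_\tau)$. The main theorem is unaffected.

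One could control $\mathbf v_\tau$ by assuming that the whole objective is Lipschitz, as Jin et al. [7, Theorem 3.1] do. No such assumption on $\mathsf r$ is needed, because PC produces its own bounded subgradients.

**Corollary 4.3.** *Let $\ell$ and $\mathsf r$ be convex, and suppose that $\mathbf E\|\mathbf g_\tau\|^2\le G^2$ for all $\tau$. Then*

$$R\le\frac1H\Big[\mathbf E\,\Delta_{s-1}(\mathbf w)+2\big(G+\|\mathbf w_1^*-\mathbf w_1\|\big)^2\sum_{\tau=s}^t\eta_\tau^2\Big]. \tag{9}$$

For fixed $s$, the right side tends to zero as $t\to\infty$ whenever $\eta_t\to0$ and $\sum_t\eta_t=\infty$. The convergence conclusion of [5] therefore holds under its original hypotheses. Only the constant multiplying $\sum_\tau\eta_\tau^2$ changes.

### 4.2 Generalized Conditional Gradient (GCG)

Let $\mathsf r^*$ be the Fenchel conjugate of $\mathsf r$, and write $\phi=\ell^{**}+\mathsf r^{**}$. Applied to the dual problem, GCG iterates

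$$\mathbf w_\tau=\nabla\mathsf r^*(\mathbf w_\tau^*),\qquad -\mathbf z_\tau^*\in\partial\ell^{**}(\mathbf w_\tau),\qquad \mathbf w_{\tau+1}^*=(1-\lambda_\tau)\mathbf w_\tau^*+\lambda_\tau\mathbf z_\tau^*. \tag{10}$$

In this subsection $\pi_0=1$ and $\pi_t=\prod_{\tau=1}^t(1-\lambda_\tau)$. We take $\lambda_0\in[0,1]$ and $\lambda_\tau\in[0,1)$ for $\tau\ge1$, so that $1/\pi_t$ is defined.

**Theorem 4.4** ([5, Theorem 4.1]). *Let $\nabla\mathsf r^*$ be $L$-Lipschitz, fix $\mathbf w\in\operatorname{dom}\phi$, and put $D_\tau=\mathsf r^{**}(\mathbf w)-\mathsf r^{**}(\mathbf w_\tau)-\langle\mathbf w-\mathbf w_\tau,\mathbf w_\tau^*\rangle$. Then the iterates (10) satisfy*

$$\sum_{\tau=0}^t\frac{\lambda_\tau}{\pi_\tau}[\phi(\mathbf w_\tau)-\phi(\mathbf w)]\le(1-\lambda_0)D_0+\sum_{\tau=0}^t\frac{L\lambda_\tau^2}{2\pi_\tau}\|\mathbf w_\tau^*-\mathbf z_\tau^*\|^2.$$

Our proof regards $D_\tau$ as a smooth function of $\mathbf w_\tau^*$, so it needs neither the unrolled recursion nor Bregman duality. The use of a smooth conjugate as a potential is borrowed from Nesterov [3]. The one-step recursion that results appears in Bach's analysis of mirror descent [10].

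## 5 Conclusion

The main theorem on ProxConnect expresses one fact: consecutive divergences differ by the step size times the linearized objective, plus a constant. Evaluating that fact at two points proves the theorem with equality. Evaluating it at the next iterate gives the correct convex error term, which includes a subgradient of the regularizer. For nonconvex regularizers, deducing convergence still requires a separate estimate of $\sum_\tau\Delta_\tau(\mathbf w_\tau)$, which we have not attempted.

## References

[1] M. Courbariaux, Y. Bengio and J.-P. David. BinaryConnect: Training deep neural networks with binary weights during propagations. *NeurIPS*, 2015.

[2] Y. Bai, Y.-X. Wang and E. Liberty. ProxQuant: Quantized neural networks via proximal operators. *ICLR*, 2019. arXiv:1810.00861.

[3] Y. Nesterov. Primal-dual subgradient methods for convex problems. *Mathematical Programming*, 120:221–259, 2009.

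[4] L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. *JMLR*, 11:2543–2596, 2010.

[5] T. Dockhorn, Y. Yu, E. Sari, M. Zolnouri and V. Partovi Nia. Demystifying and generalizing BinaryConnect. *NeurIPS*, 2021. arXiv:2110.13220.

[6] Y. Lu, Y. Yu, X. Li and V. Partovi Nia. Understanding neural network binarization with forward and backward proximal quantizers. *NeurIPS*, 2023. arXiv:2402.17710.

[7] L. Jin, J. Ma, Z. Liu, A. Gromov, A. Defazio and L. Xiao. PARQ: Piecewise-affine regularized quantization. arXiv:2503.15748, 2025.

[8] H. B. McMahan. A survey of algorithms and analysis for adaptive online learning. *JMLR*, 18(90):1–50, 2017. arXiv:1403.3465.

[9] F. Orabona. *Online Learning: A Modern Introduction Using Convex Optimization*. arXiv:1912.13213.

[10] F. Bach. Duality between subgradient and conditional gradient methods. *SIAM Journal on Optimization*, 25(1):115–129, 2015. arXiv:1211.6302.

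## A Proofs

### A.1 Proofs for Section 3

The argument for Theorem 3.1 also gives [5, Theorem A.3], again with equality.

**Theorem A.1.** *Given $\mu_t>0$, replace the first update in (1) by $\mathbf w_t\in\mathsf P_{\mathsf r}^{1/\mu_t}(\pi_{t-1}\mathbf w_t^*/\mu_t)$. Put $\beta_\tau=\mu_{\tau+1}/\pi_\tau$, and define $\Delta_\tau$ as in (2) with $\mathsf r_\tau=\frac1{\pi_\tau}\mathsf r+\frac{\beta_\tau}2\|\cdot\|^2$. Then (4) holds with*

$$\sum_{\tau=s}^t\tfrac12(\beta_\tau-\beta_{\tau-1})\big(\|\mathbf w\|^2-\|\mathbf w_\tau\|^2\big)$$

*added to its right side.*

*Proof.* The constant function is now $\Delta_\tau-\Delta_{\tau-1}-\eta_\tau h_\tau-\frac12(\beta_\tau-\beta_{\tau-1})\|\cdot\|^2$. Equate its values at $\mathbf w$ and $\mathbf w_\tau$, use $\Delta_{\tau-1}(\mathbf w_\tau)=0$, and sum. ∎

### A.2 Proofs for Section 4

*Proof of Corollary 4.1.* The point $\mathbf w_\tau$ is chosen before $\mathbf g_\tau$ is sampled. Conditioning on the past and using the convexity of $\ell$ gives

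$$\mathbf E[\ell(\mathbf w_\tau)-\ell(\mathbf w)]\le\mathbf E\langle\mathbf w_\tau-\mathbf w,\mathbf g_\tau\rangle.$$

Taking expectations in (4) proves (7).

Now let $\mathsf r$ be convex, so that $\mathbf g_\tau+\mathbf v_\tau\in\partial h_\tau(\mathbf w_\tau)$. Put $\mathbf w=\mathbf w_{\tau+1}$ in (5), and use $\Delta_\tau(\mathbf w_{\tau+1})=0$ together with (6):

$$\begin{aligned}\Delta_\tau(\mathbf w_\tau)&=\eta_\tau[h_\tau(\mathbf w_\tau)-h_\tau(\mathbf w_{\tau+1})]-\Delta_{\tau-1}(\mathbf w_{\tau+1})\\&\le\eta_\tau\langle\mathbf g_\tau+\mathbf v_\tau,\mathbf w_\tau-\mathbf w_{\tau+1}\rangle-\tfrac12\|\mathbf w_\tau-\mathbf w_{\tau+1}\|^2\\&\le\tfrac{\eta_\tau^2}2\|\mathbf g_\tau+\mathbf v_\tau\|^2.\end{aligned}$$

Substituting this into (7) and dropping $-\Delta_t(\mathbf w)\le0$ proves (8). ∎

*Proof of Corollary 4.3.* Optimality of the proximal step gives $\mathbf v_\tau:=\pi_{\tau-1}(\mathbf w_\tau^*-\mathbf w_\tau)\in\partial\mathsf r(\mathbf w_\tau)$. In particular $\mathbf v_1=\mathbf w_1^*-\mathbf w_1$. Since $\mathbf w_\tau^*=\mathbf w_1^*-\sum_{j=1}^{\tau-1}\eta_j\mathbf g_j$ and $1/\pi_{\tau-1}=1+\sum_{j=1}^{\tau-1}\eta_j$, we have

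$$(\mathbf w_\tau-\mathbf w_1)+\tfrac1{\pi_{\tau-1}}(\mathbf v_\tau-\mathbf v_1)=-\sum_{j=1}^{\tau-1}\eta_j(\mathbf g_j+\mathbf v_1).$$

Take the inner product with $\mathbf v_\tau-\mathbf v_1$. Convexity of $\mathsf r$ gives $\langle\mathbf w_\tau-\mathbf w_1,\mathbf v_\tau-\mathbf v_1\rangle\ge0$, so by Cauchy–Schwarz,

$$\|\mathbf v_\tau-\mathbf v_1\|\le\sum_{j=1}^{\tau-1}\pi_{\tau-1}\eta_j\|\mathbf g_j+\mathbf v_1\|.$$

The weights $\pi_{\tau-1}\eta_j$ sum to less than one. Applying Minkowski's inequality to $\mathbf g_\tau+\mathbf v_\tau=(\mathbf g_\tau+\mathbf v_1)+(\mathbf v_\tau-\mathbf v_1)$ therefore gives

$$\big(\mathbf E\|\mathbf g_\tau+\mathbf v_\tau\|^2\big)^{1/2}\le2(G+\|\mathbf v_1\|).$$

Substituting this into (8) proves (9). ∎

*Proof of Theorem 4.4.* The function $D(\mathbf u)=\mathsf r^{**}(\mathbf w)+\mathsf r^*(\mathbf u)-\langle\mathbf w,\mathbf u\rangle$ is nonnegative by the definition of $\mathsf r^{**}$, and its gradient is $L$-Lipschitz. Since $\mathbf w_\tau=\nabla\mathsf r^*(\mathbf w_\tau^*)$, we have $\mathsf r^{**}(\mathbf w_\tau)+\mathsf r^*(\mathbf w_\tau^*)=\langle\mathbf w_\tau,\mathbf w_\tau^*\rangle$. Hence $D(\mathbf w_\tau^*)=D_\tau$ and $\nabla D(\mathbf w_\tau^*)=\mathbf w_\tau-\mathbf w$.

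The descent lemma, $D(\mathbf u+\mathbf p)\le D(\mathbf u)+\langle\nabla D(\mathbf u),\mathbf p\rangle+\frac L2\|\mathbf p\|^2$, now gives

$$\begin{aligned}D_{\tau+1}&\le D_\tau+\lambda_\tau\langle\mathbf w_\tau-\mathbf w,\mathbf z_\tau^*-\mathbf w_\tau^*\rangle+\tfrac{L\lambda_\tau^2}2\|\mathbf w_\tau^*-\mathbf z_\tau^*\|^2\\&\le(1-\lambda_\tau)D_\tau-\lambda_\tau[\phi(\mathbf w_\tau)-\phi(\mathbf w)]+\tfrac{L\lambda_\tau^2}2\|\mathbf w_\tau^*-\mathbf z_\tau^*\|^2.\end{aligned}$$

The second line uses the definition of $D_\tau$ and the subgradient inequality $\langle\mathbf w_\tau-\mathbf w,\mathbf z_\tau^*\rangle\le\ell^{**}(\mathbf w)-\ell^{**}(\mathbf w_\tau)$.

Divide by $\pi_\tau$ and sum over $\tau=0,\dots,t$. Because $(1-\lambda_\tau)/\pi_\tau=1/\pi_{\tau-1}$ for $\tau\ge1$, the $D$ terms telescope to $(1-\lambda_0)D_0-D_{t+1}/\pi_t$, which is at most $(1-\lambda_0)D_0$. ∎
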